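# Learning Divergent Asymptotics at the Optimal Rate using Regularized Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Efrem recently proved polynomial convergence rates for sliding least-squares methods that compute the constants of an asymptotic expansion in inverse powers of $n$. We determine how far such rates can be improved when the expansion holds to all orders, with remainders at most $p!\,(An^\theta)^{-p}$ and unknown coefficients. For $0<\theta<1$, the smallest worst-case error attainable from $N$ terms is $\exp(-(\kappa+o(1))AN^\theta)$ for every parameter. Here $\kappa=0.4496\ldots$ is an explicit function of the first positive root of $\tan\omega=\omega$. For $\theta=1$ and $A\le 2\pi$, we find the optimal error up to a polynomial factor. A weighted Tikhonov method attains these rates. For $\theta<1$ there is also a critical sliding window: the terms with $(n/N)^\theta<x$ can be discarded at no exponential cost if $x<0.4107\ldots$, but not if $x$ exceeds this constant. Unregularized least squares and Richardson extrapolation on the window $(n/N)^\theta\ge1/8$ lose an exponential factor, whatever their order and weights.

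## 1. Introduction

Consider a sequence with a proven asymptotic expansion that may diverge factorially. If its coefficients are known, truncation at the smallest term gives an exponentially small error. We ask the following question.

> *What fraction of these correct digits survives when the coefficients must be learned from the sequence itself?*

### 1.1. Motivation

Efrem [5] proposed *Asymptotics Learning Theory (ALT)* as a framework for computing unknown constants in proven expansions. For $f(n)\sim\exp(\sum_j\gamma_j\varphi_j(n))$, he analyzed sliding linear least squares (sLLSQ) and its Tikhonov version (sT-LLSQ) on windows of fixed length. For the Catalan numbers and the factorials, his sLLSQ error bounds range from $O(\log n/n)$ to $O(n^{-2})$, and sT-LLSQ is slower.

He also showed that higher-order information can improve the guarantees, and he proposed making the hidden constants explicit [5, §§3.3, 7]. Both of these examples have expansions of every order $p$, with constants bounded by a multiple of $p!/A^p$. We determine the most that any method can extract from such information. We then examine the three design choices in [5]: the window, the regularization, and the order.

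### 1.2. Related Work

Elimination of unknown correction terms is the idea behind Richardson extrapolation. Sidi [11] develops its convergence and stability theory, and Belabas and Cohen [1] describe high-precision implementations. Guttmann [7] surveys related techniques in series analysis. High-order extrapolation can converge exponentially (see Section 5). Our contribution is the best possible exponent, for which we know no earlier determination.

The closest result in method is due to Costin and Dunne [2, Theorem 8]. They showed that truncating a Taylor series in the uniformizing variable gives an optimal reconstruction of a bounded function on a prescribed Riemann surface. We use this device in Appendix B.3. In our problem only real inequalities for a sequence are given, so the surface must first be found.

Demanet and Townsend [3] obtained sharp results for least-squares extrapolation of analytic functions from perturbed samples. The reduction of a minimax problem to indistinguishable inputs, and the optimality of regularization, are standard ideas in optimal recovery; see Melkman and Micchelli [8].

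### 1.3. Summary of Contributions and Outline

Let $\omega=4.493409\ldots$ be the first positive root of $\tan\omega=\omega$, and put
$$
c:=\frac1{\sqrt{1+\omega^2}},\qquad
\kappa:=\frac{\pi\omega c^2}{(1+c)^2}=0.4496\ldots,\qquad
\xi:=\frac1{2(1+c)}=0.4107\ldots .
$$
Theorem 3.4 shows that no method recovers more than the fraction $\kappa$ of the digits of optimal truncation. When $\theta<1$, a weighted Tikhonov method recovers exactly this fraction. The theorem also gives the exact exponent for $\theta=1$ and $A\le2\pi$. Theorem 3.6 shows that $\xi$ is the critical window and that unregularized fitting is suboptimal.

Section 2 formulates the problem and Section 3 states the results. Sections 4 and 5 contain applications and comparisons. Background and the longer proofs are in the appendices.

### 1.4. Notation

Fix $0<\theta\le1$ and $A>0$. We set
$$
\nu_n:=An^\theta,\qquad V:=\nu_N,\qquad W_x:=\{\nu_n: n\ge1,\ xV\le\nu_n\le V\}\quad(0\le x<1).
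$$
Thus $W_0$ represents all of the first $N$ terms.

We write $X\lesssim Y$ if $|X|\le V^CY$ for all large $V$. The constant $C$ may depend on fixed quantities, but never on the sequence or on its parameters. The unit disk is $\mathbb D$. The norm of a function is its supremum norm.

## 2. The Minimax Problem in ALT

### 2.1. The General Problem

**Assumption 2.1.** For $j=1,\dots,k$ we have $\varphi_j(n)=n^{a_j}(\log n)^{d_j}$, where $a_j\ge0$, $d_j\in\mathbb N_0$, and the pairs $(a_j,d_j)$ are distinct.

This covers all eleven asymptotic forms in [5, §4]. In the variable $\nu=An^\theta$, the function $\varphi_j$ becomes $\phi_j(\nu)=\nu^{a_j/\theta}P_j(\log\nu)$, where $P_j$ is a polynomial of degree $d_j$. Put $\Phi_{\boldsymbol\gamma}:=\sum_j\gamma_j\phi_j$.

**Assumption 2.2.** We have $\log f(n)=\Phi_{\boldsymbol\gamma}(\nu_n)+r(\nu_n)$ for some $\boldsymbol\gamma\in\mathbb R^k$, and there are real numbers $\beta_l$ such that
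$$
\Big|r(\nu_n)-\sum_{l=1}^{p-1}\beta_l\,\frac{l!}{\nu_n^l}\Big|\le M\,\frac{p!}{\nu_n^p}\qquad\text{for all }n,p\ge1. \tag{2.1}
$$

This is the usual Gevrey condition of order one. It implies the expansion assumed in [5], to every order, with correction terms $n^{-l\theta}$.

The *minimax error* is
$$
E_j(N,x):=\inf_T\ \sup_f\ \big|T\big((f(n))_{\nu_n\in W_x}\big)-\gamma_j\big|.
$$
Here $T$ is an arbitrary function of the exact data, and $f$ ranges over the sequences satisfying Assumption 2.2 with $M=1$. For a fixed sequence, convergence rates for $\gamma_j$ carry over to the original parameters $\alpha_j$ by [5, §3.2].

### 2.2. A Weighted Tikhonov Method

For a real vector $\mathbf b=(b_l)_{1\le l\le V}$, define the optimally truncated sum
$$
S_{\mathbf b}(\nu):=\sum_{1\le l\le\nu}b_l\,l!\,\nu^{-l}.
$$
Given a fixed $\mu>0$, we solve the linear least-squares problem
$$
\operatorname*{minimize}_{\mathbf y,\,\mathbf b}\ \sum_{\nu_n\in W_x}e^{2\nu_n}\big(\log f(n)-\Phi_{\mathbf y}(\nu_n)-S_{\mathbf b}(\nu_n)\big)^2+\mu\|\mathbf b\|_2^2. \tag{2.2}
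$$
Let $(\mathbf y^*,\mathbf b^*)$ be any minimizer. The penalty acts on the correction coefficients, whereas in sT-LLSQ it acts on the parameters. The method does not use $M$.

## 3. Theoretical Analysis and Main Results

Assumptions 2.1 and 2.2 are in force throughout this section.

### 3.1. Reduction to Invisible Parameters

**Definition 3.1.** Let $W\subset(0,V]$. A vector $\boldsymbol\gamma$ is *invisible on $W$ at level $K$* if there is a $\mathbf b$ with $|b_l|\le K$ for all $l$ and
$$
|\Phi_{\boldsymbol\gamma}(\nu)+S_{\mathbf b}(\nu)|\le Ke^{-\nu}\qquad(\nu\in W).
$$
Let $D_j(W)$ be the supremum of $|\gamma_j|$ over the vectors invisible at level $1$.

**Proposition 3.2.** *We have the following statements.*

1. *If $|b_l|\le1$ and $|\varepsilon(\nu)|\le e^{-\nu}$, then $S_{\mathbf b}+\varepsilon$ agrees on $W_x$ with a function $r$ satisfying (2.1) with $M=V+1$.*
2. *We have $D_j(W_x)\lesssim E_j(N,x)\lesssim D_j(W_x)$ and $y_j^*-\gamma_j\lesssim M\,D_j(W_x)$.*

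*Proof.* Extend $\mathbf b$ by zero for $l>V$, and $\varepsilon$ by zero outside $W_x$. The numbers $l!\,\nu^{-l}$ are nonincreasing up to $l=\lfloor\nu\rfloor$ and increasing afterwards. Hence $S_{\mathbf b}(\nu)$ differs from the sum over $l<p$ by at most $V$ terms, each bounded by $p!\,\nu^{-p}$. Also $e^{-\nu}\le p!\,\nu^{-p}$. This proves Statement 1.

If $\boldsymbol\gamma$ is invisible at level $1$, Statement 1 gives two admissible sequences with parameters $\pm\boldsymbol\gamma/(V+1)$ that both equal $1$ on the window. Therefore $E_j\ge D_j/(V+1)$.

Conversely, letting $n\to\infty$ in (2.1) gives $|\beta_l|\le M$. Taking $p=\lfloor\nu\rfloor+1$ and using Stirling's formula gives $r-S_{\boldsymbol\beta}\lesssim Me^{-\nu}$ on $W_x$. The objective in (2.2) is therefore $\lesssim M^2$ at $(\boldsymbol\gamma,\boldsymbol\beta)$, and hence at the minimizer. Subtracting the two residuals shows that $\mathbf y^*-\boldsymbol\gamma$ is invisible at a level $\lesssim M$. ∎

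### 3.2. Two-Sheeted Surfaces

Let $I:=[0,1)$. Cut the half-plane $\operatorname{Re}t<1$ (the *first sheet*) and the disk $|t|<1$ (the *second sheet*) along $I$, and glue the banks crosswise. This gives a Riemann surface $X_0$ with one branch point $o$, lying over $t=0$.

For $0<h\le2\pi$, define $X_h$ in the same way, except that the first sheet is the disk $|z|<e^h$ cut along $[1,e^h)$, where $z=e^{ht}$. The function $z$ is holomorphic on both sheets, with $|z|<e^h$.

Each surface consists of two topological disks joined along one boundary arc, and it carries a bounded nonconstant holomorphic function. It is therefore conformally a disk. Let $\zeta\colon X_h\to\mathbb D$ be the conformal map that vanishes at $z=0$ and has $q:=\zeta(o)>0$. Define
$$
g_h:=-\frac1h\log|\zeta|,\qquad \kappa_h:=g_h(o),\qquad \xi_h:=\inf_{t\in I}\frac{g_h(t)}{1-t}.
$$
By uniqueness, $\zeta$ commutes with complex conjugation. In particular, $g_h$ has the same values on both banks of $I$.

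**Proposition 3.3.** *There is a conformal map $\lambda$ from $X_0$ onto the right half-plane, commuting with conjugation, with the following properties.*

1. *For large $|t|$, the difference $\lambda-(1-t)$ is a convergent odd power series in $1/(1-t)$ with real coefficients. At boundary points with finite $t$, we have $\operatorname{Re}\lambda\to0$.*
2. *We have $\lambda(o)=\kappa$ and $\inf_{t\in I}\operatorname{Re}\lambda(t)/(1-t)=\xi$.*
3. *The map continues analytically across the boundary wherever $t\ne1,\infty$. On the first sheet, $|\lambda'(1+iy)|\to\xi$ as $y\to0$. On the second sheet, $|\lambda'(-1)|=\pi^2/(4\omega^2)<1/8$.*

*Moreover, $0<\kappa_h/2\le\xi_h\le\kappa_h$. As $h\to0$, we have $\kappa_h=\kappa+O(h^2)$ and $\xi_h=\xi+O(h^2)$.*

*Proof.* See Appendix B.1. ∎

### 3.3. The Optimal Convergence Rate

**Theorem 3.4 (The optimal rate).** *For every $j\in\{1,\dots,k\}$, the following statements hold as $N\to\infty$.*

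1. *For all $\theta$, $A$ and $x$,*
$$E_j(N,x)\ge\exp\big(-(\kappa+o(1))AN^\theta\big).$$
2. *If $\theta<1$ and $0\le x<\xi$, then*
$$E_j(N,x)=\exp\big(-(\kappa+o(1))AN^\theta\big).$$
3. *If $\theta=1$, $A\le2\pi$ and $0\le x<\xi_A$, then*
$$E_j(N,x)=\exp\big(-\kappa_AAN+O(\log N)\big).$$
4. *The method (2.2) is optimal up to a polynomial factor, that is, $y_j^*-\gamma_j\lesssim M\,E_j(N,x)$.*

*Proof.* Statement 4 follows from Proposition 3.2. See Appendix B.3 for Statement 3, and Appendix B.4 for Statements 1 and 2. ∎

**Remark 3.5.** For any given method, a single sequence realizes the lower bound in Statement 1 along a subsequence.

Indeed, the proof supplies admissible sequences $f_N$ that equal $1$ for $n\le N$ and whose only nonzero parameter is $\gamma_j^{(N)}=e^{-(\kappa+o(1))V}$. Take $\log f=\sum_{i\ge1}\pm2^{-i}\log f_{N_i}$. Let $N_i$ grow so fast that $i=o(N_i^\theta)$ and the numbers $\delta_i:=2^{-i}\gamma_j^{(N_i)}$ satisfy $\sum_{i'>i}\delta_{i'}\le\delta_i/2$. The output at $N_i$ depends only on the first $i-1$ signs. The $i$-th sign can therefore be chosen to force an error of at least $\delta_i/2$.

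### 3.4. Limitations of Short Windows and Unregularized Fitting

**Theorem 3.6.** *Suppose that $\varphi_1=1$.*

1. *For every $x\in(\xi,1)$ there is a $\kappa'<\kappa$, depending only on $x$, such that $E_1(N,x)\gtrsim e^{-\kappa'V}$.*
2. *Let $k=1$. For each $N$, choose an order $p\ge1$ and nonnegative weights on $W_{1/8}$, at least $p$ of them positive. Estimate $\gamma_1$ by the constant term of the weighted least-squares fit to $\log f$ by a polynomial in $1/\nu$ of degree less than $p$. Then the worst-case error for $M=1$ is $\gtrsim e^{-\kappa^*V}$, where $\kappa^*<\kappa$ is an absolute constant.*

*Proof.* See Appendix B.5. ∎

In Statement 2, the choice $p=1$ with equal weights is sLLSQ. The choice of exactly $p$ positive weights is Richardson extrapolation with arbitrary nodes in the window. By Theorem 3.4, both statements give an exponential loss whenever $\theta<1$, and also when $\theta=1$ and $A$ is sufficiently small.

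### 3.5. Overview of Theoretical Results

For $\theta<1$, the table gives the coefficient of $V$ in the negative logarithm of the worst-case error.

| Method | Coefficient | Reference |
|---|---|---|
| Best method using all $N$ terms | $\kappa=0.4496\ldots$ | Theorem 3.4 |
| Method (2.2) with $x<\xi$ | $\kappa$ | Theorem 3.4 |
| Any method for the constant term with $x>\xi$ | $<\kappa$ | Theorem 3.6 |
| Unregularized fitting on $W_{1/8}$, with $k=1$ | $<\kappa$ | Theorem 3.6 |
| Any guarantee for the constant term from one order $p$ | $\le1/4$ | Proposition 5.1 |

## 4. Applications in Analytic Combinatorics

**Factorials.** Put $\nu=2\pi n$, and let $\varrho(n)$ be the remainder in Stirling's formula for $\log n!$. Its series has only odd powers, and the term of order $l$ is at most $(l-1)!\,\nu^{-l}$ in absolute value. Each remainder has the sign of the first omitted term and is no larger [9, §5.11(ii)]. This gives (2.1) for odd $p$.

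For even $p$, the remainder is bounded by both neighboring terms, and hence by their geometric mean. So Assumption 2.2 holds with $\theta=1$, $A=2\pi$ and $M=1$.

**Catalan numbers.** The correction is $\varrho(2n)-2\varrho(n)-\log(1+1/n)$. Since $n^{-p}\le e^{2\pi}p!\,\nu^{-p}$, we may again take $A=2\pi$.

**Integer partitions.** Put $A=\pi/\sqrt6$ and $m=\sqrt{n-1/24}$. Rademacher's series [10] gives
$$
f(n)=\frac{e^{2Am}}{4\sqrt3\,m^2}\Big(1-\frac1{2Am}+O(e^{-Am})\Big).
$$
For the scale $(1,\log n,\sqrt n)$, the correction is a convergent power series in $n^{-1/2}$ plus $O(e^{-A\sqrt n})$. Thus (2.1) holds with $\theta=1/2$. The method (2.2) computes all three parameters with error $O(e^{-0.576\sqrt N})$, using only the terms with $n\ge N/6$.

The next statement covers the dominant singularities of exponent $1/2$ and $3/2$ that motivate [5]. It is a uniform version of Watson's lemma.

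**Proposition 4.1.** *Let $f(n)>0$, and let $\sum f(n)z^n$ be holomorphic in $\{|z|<R\}\setminus[\rho,R)$, where $0<\rho<R$. Suppose that near $\rho$ it equals $F_0(z)+F_1(z)(1-z/\rho)^\sigma$. Here $F_0,F_1$ are holomorphic at $\rho$, $F_1(\rho)\ne0$, and $\sigma>-1$ is not an integer. Then Assumption 2.2 holds for the scale $(1,\log n,n)$, with $\theta=1$ and some $A,M>0$.*

*Proof.* For small $\epsilon>0$, Cauchy's formula gives
$$
\rho^nf(n)=\int_0^\epsilon B(t)t^\sigma e^{-nt}\,dt+O(e^{-\epsilon n}),
$$
where $B$ is holomorphic on $|t|\le2\epsilon$ and $B(0)\ne0$. For all $t>0$, the function $B\mathbf 1_{[0,\epsilon]}$ differs from the Taylor polynomial of degree $p-1$ by $O((t/\epsilon)^p)$, uniformly in $p$. Hence
$$
f(n)=\alpha n^{-\sigma-1}\rho^{-n}(1+\tilde r(n)),\qquad |\tilde r(n)-Q_p(1/n)|\le(Cp/n)^p.
$$
Here $Q_p$ is the partial sum over $1\le l<p$ of a series whose $l$-th coefficient is at most $(Cl)^l$ in modulus.

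On $|y|\le1/(8Cp)$ we have $|Q_p(y)|\le1/7$. The Taylor coefficients of $\log(1+Q_p)$ are therefore at most $(8Cp)^l$, and those with $l<p$ do not depend on $p$. For $n\ge16Cp$, it follows that $\log(1+\tilde r)$ has remainder $O((16Cp/n)^p)$. For smaller $n$, both this logarithm and its partial sum satisfy that bound. Finally, use $p^p\le e^pp!$. ∎

## 5. Comparison with Single-Order Methods

The guarantees in [5] use an expansion of one order $p$, as does the usual error bound for Richardson extrapolation. Even with explicit constants and the best order for each $N$, this information certifies at most a quarter of the digits.

**Proposition 5.1.** *Let $\varphi_1=1$, and assume (2.1) with $M=1$ for only one value $p=p(N)$. Then every method using the first $N$ terms has worst-case error at least $\frac14e^{-V/4}$ for $\gamma_1$.*

*Proof.* Let $T_p$ be the Chebyshev polynomial, and put
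$$
Q(\nu):=\tfrac12\,p!\,\nu^{-p}\big(T_p(2\nu/V-1)-T_p(-1)\big).
$$
This is a polynomial in $1/\nu$ of degree less than $p$, and $|Q(\nu)|\le p!\,\nu^{-p}$ on $(0,V]$. Its constant term is $\frac14p!(4/V)^p\ge\frac14e^{-V/4}$. Take $\log f(n)=0$ for $n\le N$, and $\log f(n)=\pm Q(\nu_n)$ afterwards. ∎

**Remark 5.2.** Classical extrapolation gives a simple lower bound for $\kappa_A$. Let $\theta=k=M=1$ and $\varphi_1=1$. By (2.1) with $p=N$, the divided difference of $n^{N-1}\log f(n)$ at $1,\dots,N$ is within $N(2/A)^N$ of $\gamma_1$. Theorem 3.4 then gives
$$
\log(A/2)\le A\kappa_A\le A\kappa\qquad(0<A\le2\pi).
$$
In particular, (2.2) with $x=0$ computes every parameter of the factorials and the Catalan numbers with error at most $N^{O(1)}\pi^{-N}$.

## 6. Final Remarks and Open Problems

The optimal rate does not require exact data. Perturbing each $\log f(n)$ by at most $Me^{-\nu_n}$ only doubles $M$ in (2.1). This gives a partial answer to the stability question in [5, §7].

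Our lower bounds concern the worst case under Assumption 2.2. Additional structure, such as a recurrence, may allow faster computation for a particular sequence. The following questions remain open:

- What is the exact exponent for $x\ge\xi$?
- Does Statement 3 of Theorem 3.4 extend to $A>2\pi$?
- Does Statement 2 of Theorem 3.6 hold for nodes anywhere in $W_0$?
- Can the optimal rate be attained without knowing $A$?

## Appendix A. Mathematical Background

We use the following classical results.

**A.1. Polylogarithms** ([6, §VI.8], [9, §25.12]). For $a>-1/2$, the function $\sum_{n\ge1}n^{a-1/2}z^n$ continues holomorphically to $\mathbb C\setminus[1,\infty)$. At $z=e^v$, it equals $\Gamma(a+\frac12)(-v)^{-a-1/2}$ plus a function holomorphic in $|v|<2\pi$. This identity may be differentiated in $a$.

**A.2. Singularity analysis** ([6, §§VI.2–VI.3]). Let $F$ be holomorphic in $\{|v|<R\}\setminus[1,R)$, with $R>1$. Suppose that near $1$ it is a holomorphic function plus a convergent series $\sum_{i\ge0}(1-v)^{i-s}P_i(\log(1-v))$. Here $s>0$, and the $P_i$ are polynomials of bounded degree with $P_0\neq0$. Then $[v^n]F$ has a complete asymptotic expansion $\sum_{i\ge0}n^{s-1-i}Q_i(\log n)$, with polynomials $Q_i$ and $\deg Q_0=\deg P_0$.

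**A.3. Cauchy integrals** (Plemelj). Let $\chi$ be Hölder continuous on $[0,1]$ and vanish at the endpoints. Then $\int_0^1\chi(s)(s-t)^{-1}ds$ is bounded by a constant times the Hölder norm. Its boundary values on the two banks are continuous, and the upper one exceeds the lower one by $2\pi i\chi(t)$.

**A.4. Univalence** (Noshiro–Warschawski [4, Ch. 2]). A holomorphic function on a convex domain is injective if its derivative has negative imaginary part.

## Appendix B. Omitted Proofs

On the part of $X_0$ over $\mathbb D$ we use the coordinate $u=\sqrt{-t}$, with $\operatorname{Re}u>0$ on the first sheet. For $h\le2\pi$, no translate $I+2\pi im/h$ with $m\in\mathbb Z\setminus\{0\}$ meets $\mathbb D$. The disk $|u|<1$ therefore also maps holomorphically into $X_h$. We write $G(u)$ for the pullback of a function $G$ under this map.

### B.1. Proof of Proposition 3.3

*The conformal map.* Put $s=1/(1-t)$. The upper half of the first sheet, joined to the lower half of the second, becomes the polygon
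$$
\Pi=\{\operatorname{Re}s>0,\ \operatorname{Im}s>0\}\cup(1,\infty)\cup\{\operatorname{Re}s>\tfrac12,\ \operatorname{Im}s<0\}.
$$
For $w=\sigma+i\tau$ with $0<\sigma<\pi$ and $\tau>0$, consider
$$
s(w):=\frac{\sin w+cw}{2\pi c}.
$$
This function is injective by A.4. It has positive real part and tends to infinity with $w$.

The left side of the half-strip maps onto the positive imaginary axis, and the right side onto the ray going down from $1/2$. At $w_0:=2\pi-\omega$ we have $\cos w_0=-c$ and $\sin w_0=c\omega$, so $s'(w_0)=0$ and $s(w_0)=1$. The base therefore maps onto the path $0\to1\to1/2$. It follows that the image is $\Pi$.

By reflection, $w$ identifies $X_0$ with the strip $0<\sigma<\pi$. Define
$$
\lambda:=\frac{\pi c}{1+c}\cot\frac w2 .
$$
This maps the strip onto the right half-plane, and it is unbounded only near $w=0$, where $t=\infty$. Both $s$ and $\lambda$ are odd in $w$, and $s\lambda\to1$ as $w\to0$. This proves Statement 1.

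*Statement 2.* Substituting $w_0$ gives $\lambda(o)=\kappa$. On $I$ we have $\operatorname{Im}s=0$, which means $\cos\sigma=-c\tau/\sinh\tau\in[-c,0)$. Also
$$
\frac{\operatorname{Re}\lambda}{1-t}=\xi\,\frac{\sin\sigma\,(\sin\sigma\cosh\tau+c\sigma)}{\cosh\tau-\cos\sigma}.
$$
The fraction on the right tends to $1$ as $\tau\to\infty$. It is at least $1$ if and only if
$$
c\sigma\sin\sigma\ge\cos^2\sigma\cosh\tau-\cos\sigma .
$$
Since $\sinh^2\tau\ge\frac12\tau^2\cosh\tau$ and $c<0.22$, the right side is at most $2c^2+c<1.44c$. The left side is at least $\frac\pi2c\sqrt{1-c^2}>1.5c$.

*Statement 3.* The derivative $s'(w)$ does not vanish on the sides of the strip, which gives the continuation. The chain rule yields
$$
|\lambda'(t)|=\xi\,\frac{|\sin w+cw|^2}{|1-\cos w|\,|\cos w+c|}.
$$
Now take $w=i\tau$ with $\tau\to\pm\infty$, and then $w=\pi$.

*The constants $\kappa_h$ and $\xi_h$.* The function $g_h(u)+g_h(-u)$ is positive and harmonic in $t\in\mathbb D$. Harnack's inequality gives $g_h(t)\ge\kappa_h(1-t)/(1+t)$ on $I$. Hence $\kappa_h/2\le\xi_h\le\kappa_h$.

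Let $g:=\operatorname{Re}\lambda$, and put $U:=1-\operatorname{Re}t-g$ on the first sheet. A real odd power series in $s$ has zero real part on the imaginary axis. So Statement 1 gives $|U|\le C(1-\operatorname{Re}t)/|1-t|^2$ for large $|t|$. For small $h$, the sum
$$
\Delta(t):=\sum_{m\ne0}U(t+2\pi im/h)
$$
is therefore bounded and harmonic on $\{\operatorname{Re}t<1,\ |\operatorname{Im}t|<3\pi/(2h)\}$. It satisfies $|\Delta|\le Ch^2(1-\operatorname{Re}t)$, with an absolute constant.

Put $\tilde g:=g-\Delta(t)$ on both sheets. On the first sheet this equals $1-\operatorname{Re}t-\sum_{m\in\mathbb Z}U(t+2\pi im/h)$, which is periodic. Thus $\tilde g$ is harmonic on $X_h\setminus\{z=0\}$.

The difference $g_h-\tilde g$ is bounded near $z=0$, so it is harmonic on $X_h$. Both $g_h$ and $g$ tend to zero at the boundary, and $1-\operatorname{Re}t=1-h^{-1}\log|z|$ is superharmonic. The maximum principle gives $|g_h-\tilde g|\le Ch^2(1-\operatorname{Re}t)$. Consequently $|g_h-g|\le2Ch^2(1-t)$ on $I$, and Statement 2 completes the proof. ∎

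### B.2. Truncated Series as Laplace Integrals

Define
$$
\mathcal LB(\nu):=\nu^{1/2}\int_0^1B(t)\,t^{-1/2}e^{-\nu t}\,dt .
$$

**Lemma B.1.** *Let $\Omega\supseteq\mathbb D$ be a bounded Jordan domain with piecewise smooth boundary that coincides with $\mathbb D$ in the right half-plane. Let $B$ be bounded and holomorphic in $\Omega$, with Taylor coefficients $B_l$. If $\nu\ge\nu_0>0$ and $|B(t)|\le K|t|^\nu$ almost everywhere on $\partial\Omega$, then*
$$
\Big|\mathcal LB(\nu)-\sum_{0\le l\le\nu}B_l\,\Gamma(l+\tfrac12)\,\nu^{-l}\Big|\le C(\Omega,\nu_0)\,K\nu^{1/2}e^{-\nu}.
$$

*Proof.* Put $m=\lfloor\nu\rfloor+1$ and
$$
Z(t):=\frac{t^m}{2\pi i}\oint_{\partial\Omega}\frac{B(s)\,ds}{s^m(s-t)}.
$$
By residues, $Z(t)=B(t)\mathbf 1_{t<1}-\sum_{l<m}B_lt^l$ for positive $t\ne1$. The difference to be estimated is thus $\nu^{1/2}\int_0^\infty Z(t)t^{-1/2}e^{-\nu t}dt$. The claim follows from
$$
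|Z(t)|\le CKt^m\big(1+\big|\log|1-t|\big|\big),\qquad t^me^{-\nu t}\le(1+t)\,e^{-\nu}(te^{1-t})^{\nu_0}. \qquad∎
$$

Taking $\Omega=\mathbb D$ gives two consequences for $W\subset[\nu_0,V]$.

**(L1)** Suppose that $\boldsymbol\gamma$ is invisible on $W$ at level $1$. Then the polynomial
$$
B(t)=\sum_{1\le l\le V}\frac{b_l\,l!}{\Gamma(l+\frac12)}\big(t^l-t^{\lfloor V\rfloor+1}\big)
$$
satisfies $B(0)=B(1)=0$ and $\|B'\|\lesssim1$ on $\mathbb D$. Moreover, $\Phi_{\boldsymbol\gamma}+\mathcal LB\lesssim e^{-\nu}$ on $W$.

**(L2)** Suppose that $B$ is holomorphic in $\mathbb D$ with real coefficients, $B(0)=0$ and $\|B\|\le K$. If $|\Phi_{\boldsymbol\gamma}+\mathcal LB|\le Ke^{-\nu}$ on $W$, then $\boldsymbol\gamma$ is invisible at a level $\lesssim K$.

### B.3. Proof of Theorem 3.4, Statement 3

Fix $0<h\le2\pi$. In this subsection $V=hL$ for an integer $L$, and
$$
\Lambda_x:=\{hn: n\ge1,\ xV\le hn\le V\}.
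$$
The definitions in Section 3.2 give $q^L=e^{-\kappa_hV}$ and
$$
\max(q,|\zeta(t)|)^L\le e^{-\xi_hV(1-t)}\qquad(t\in I). \tag{B.1}
$$
To a function $R(\nu)$ we associate the generating function
$$
\mathcal G[R]:=\sum_{n\ge1}h\,(hn)^{-1/2}R(hn)\,z^n .
$$
The first lemma identifies the correction terms with bounded functions on $X_h$.

**Lemma B.2.**

1. *If $B$ is a polynomial with $B(0)=B(1)=0$, then $G=\mathcal G[\mathcal LB]$ extends holomorphically to $X_h$. It satisfies $\|G\|\le C\|B'\|$ and*
$$
B(t)=\frac u{2\pi}\big(G(u)-G(-u)\big). \tag{B.2}
$$
2. *If $G$ is bounded and holomorphic on $X_h$, then (B.2) defines a holomorphic function on $\mathbb D$ with $B(0)=0$ and $\|B\|\le\|G\|$. Moreover,*
$$
\big|[z^n]\big(G-\mathcal G[\mathcal LB]\big)\big|\le\|G\|e^{-hn}\qquad(n\ge1).
$$

*Proof.* Summing a geometric series gives
$$
\mathcal G[\mathcal LB]=\int_0^1B(s)s^{-1/2}\frac{h\,ds}{e^{h(s-t)}-1}.
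$$
For $|\operatorname{Im}t|\le\pi/h$, the kernel is $(s-t)^{-1}$ plus a bounded holomorphic function. The density vanishes at both endpoints and has Hölder norm $O(\|B'\|)$ with exponent $1/2$.

By A.3, $G$ is bounded by $C\|B'\|$ on the first sheet and has jump $2\pi iB(t)t^{-1/2}$. On the upper bank $u=-i\sqrt t$, so this jump equals $2\pi B/u$. Setting $G(-u):=G(u)-2\pi B(t)/u$ for $\operatorname{Re}u>0$ therefore continues $G$ to the second sheet, with the stated bound.

For Statement 2, the right side of (B.2) is even in $u$ and vanishes at $u=0$. Expand the contour in Cauchy's coefficient formula towards $|z|=e^h$. The two banks contribute $[z^n]\mathcal G[\mathcal LB]$, and the circle contributes at most $\|G\|e^{-hn}$. ∎

The scale functions, in contrast, are singular at $o$. Put $\psi_j(n):=q^n[\zeta^n]\mathcal G[\phi_j]$.

**Lemma B.3.** *The sequences $\psi_j$ grow at most polynomially. For all $\boldsymbol\gamma$,*
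$$
\|\boldsymbol\gamma\|\lesssim\max_{L-k<n\le L}\Big|\sum_j\gamma_j\psi_j(n)\Big|.
$$

*Proof.* Write $a=a_j/\theta$. By A.1, $\mathcal G[\phi_j]$ equals $u^{-2a-1}\tilde P(\log u)$ plus a holomorphic function of $t\in\mathbb D$, where $\deg\tilde P=d_j$. This formula continues it to the second sheet, except along $-1<t\le0$.

The fixed set of conjugation on $X_h$ consists of the segment $-e^h<z<1$ on the first sheet, followed by this excluded segment. Its image under $\zeta$ is $(-1,1)$, so the excluded segment corresponds to $[q,1)$. Near $q$, the coordinate $u$ is $1-\zeta/q$ times a nonvanishing holomorphic function. Hence A.2 gives a complete expansion
$$
\psi_j(n)\simeq\sum_{i\ge0}n^{2a-i}Q_{j,i}(\log n),\qquad\deg Q_{j,0}=d_j .
$$

Say that a complete expansion $\sum_{i\ge0} n^{s-i}Q_i(\log n)$ with $Q_0\ne0$ has *type* $(s,\deg Q_0)$. Suppose that $\psi$ and $\chi$ have distinct types $(s,d)$ and $(s',d')$, with leading polynomials $Q$ and $P$. Then $\psi(n-1)\chi(n)-\psi(n)\chi(n-1)$ has a complete expansion starting with
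$$
n^{s+s'-1}\big((s'-s)QP+QP'-Q'P\big)(\log n).
$$
Its type is $(s+s'-1,d+d')$ if $s\ne s'$, and $(2s-1,d+d'-1)$ otherwise. For fixed $\psi$, distinct types of $\chi$ thus remain distinct.

Eliminating $\gamma_1$ between consecutive values of $\sum_j\gamma_j\psi_j$ therefore gives a system of the same kind in $k-1$ unknowns, at a polynomial cost. Induction bounds these unknowns. Finally, $\gamma_1$ is bounded using $|\psi_1(L)|\ge L^{-C}$, which also settles the case $k=1$. ∎

**Lemma B.4 (Upper bound).** *If $0\le x<\xi_h$, then $D_j(\Lambda_x)\lesssim e^{-\kappa_hV}$.*

*Proof.* Let $\boldsymbol\gamma$ be invisible at level $1$. Take $B$ from (L1), and put
$$
R:=\Phi_{\boldsymbol\gamma}+\mathcal LB,\qquad Y:=1+\max_{\nu\in\Lambda_0}e^\nu|R(\nu)|.
$$
Note that $Y$ includes the unobserved points.

Let $G$ be $\mathcal G[\mathcal LB]$ minus the Taylor polynomial of $\mathcal G[R]$ of degree $L$ in $z$. Since $|z|<e^h$ on $X_h$, Lemma B.2 gives $\|G\|\lesssim Y$, and (B.2) still holds. The function $G+\mathcal G[\Phi_{\boldsymbol\gamma}]$ vanishes to order at least $L+1$ at $z=0$. Hence
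$$
[\zeta^n]G=-q^{-n}\sum_j\gamma_j\psi_j(n)\qquad(n\le L).
$$
Cauchy's estimate and Lemma B.3 give
$$
\|\boldsymbol\gamma\|\lesssim Yq^L=Ye^{-\kappa_hV}. \tag{B.3}
$$

It remains to show that $Y\lesssim1$. Substituting (B.3) back gives $[\zeta^n]G\lesssim Yq^{L-n}$ for $n\le L$. Applying Schwarz's lemma to the rest of the series yields $G\lesssim Y\max(q,|\zeta|)^L$.

By (B.1) and (B.2), we have $B(t)\lesssim Ye^{-\xi_hV(1-t)}$ on $I$. We also have $B\lesssim1$. A weighted geometric mean of these two bounds gives
$$
B(t)\lesssim Y^{x/\xi_h}e^{-xV(1-t)}\qquad(t\in I).
$$
Thus $e^\nu\mathcal LB(\nu)\lesssim Y^{x/\xi_h}$ for $\nu\le xV$. Combining this with (B.3) and the bound $e^\nu R\lesssim1$ on $\Lambda_x$, we obtain
$$
Y\lesssim1+Y^{x/\xi_h}+Ye^{-(\kappa_h-x)V}.
$$
Since $x<\xi_h\le\kappa_h$, this forces $Y\lesssim1$. ∎

**Lemma B.5 (Lower bound).** *Fix $j$ and $\nu_0>0$. There is a holomorphic $B$ on $\mathbb D$ with real coefficients, $B(0)=0$ and $\|B\|\lesssim1$, such that*
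$$
e^{-\kappa_hV}\phi_j(\nu)+\mathcal LB(\nu)\lesssim e^{-\nu}\qquad\text{on }\Lambda_0\cup[\nu_0,\xi_hV].
$$

*Proof.* Put $G:=-\sum_{n\le L}q^{L-n}\psi_j(n)\zeta^n$, and define $B$ by (B.2). Then $G\lesssim\max(q,|\zeta|)^L\le1$, and $G+q^L\mathcal G[\phi_j]=O(z^{L+1})$. Lemma B.2 gives the claim on $\Lambda_0$.

By (B.1), we also have $B(t)\lesssim e^{-\xi_hV(1-t)}$ on $I$. For $\nu_0\le\nu\le\xi_hV$, each of the two terms is therefore $\lesssim e^{-\nu}$. ∎

If $\theta=1$ and $h=A$, then $\Lambda_x=W_x$. Statement 3 now follows from Lemmas B.4 and B.5, (L2), and Proposition 3.2. ∎

### B.4. Proof of Theorem 3.4, Statements 1 and 2

We pass between the actual nodes and a fine lattice by interpolation.

**Lemma B.6.** *Fix $x',\eta\in(0,1)$ and a sufficiently small $h>0$. Let $J=[x'V,V]$, and let $Z\subset J$ meet every closed subinterval of $J$ of length $h$. Suppose that $R=\Phi_{\boldsymbol\gamma}+\mathcal LB$ is real and that $|R|\le Ke^{-\nu}$ on $Z$. Then*
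$$
e^\nu R(\nu)\lesssim Ke^{3\eta V}+e^{-V}\big(\|\boldsymbol\gamma\|+\|B\|\big)\qquad(\nu\in J).
$$

*Proof.* Put $m=\lceil\eta V\rceil$. Choose a subinterval of $J$ of length $2hm$ containing $\nu$, and divide it into $2m$ equal parts. Select a point of $Z$ in every second part.

The $i$-th and $i'$-th selected points are at least $h|i-i'|$ apart. The absolute values of the Lagrange basis polynomials at $\nu$ therefore sum to at most
$$
(2m)^{m-1}\sum_{i=1}^m\frac1{(i-1)!\,(m-i)!}=\frac{(4m)^{m-1}}{(m-1)!}\le(4e)^m .
$$
For $h\le1/4$, the interpolant at $\nu$ is thus at most $Ke^{-\nu+2hm}(4e)^m\le Ke^{-\nu+3m}$ in modulus.

On complex disks of radius $x'V/2$ centered in $J$, we have $R\lesssim\|\boldsymbol\gamma\|+\|B\|$. By Cauchy's estimate for $R^{(m)}$, the interpolation error is at most this bound times $(4hm/(x'V))^m$. For large $V$, the last factor is at most $e^{-2V}$ once $h\le\frac14x'e^{-2/\eta}$. ∎

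*Proof of Statement 1.* Fix $\eta$. Take $h$ small enough for Lemma B.6 with $x'=1/3$, and such that $\xi_h>1/3$. Put $V'=h\lceil V/h\rceil$.

Apply Lemma B.5 with $V'$ in place of $V$ and $\nu_0=A$. Then apply Lemma B.6 to the lattice points in $[V'/3,V']$. We obtain
$$
e^{-\kappa_hV'}\phi_j(\nu)+\mathcal LB(\nu)\lesssim e^{3\eta V}e^{-\nu}\qquad\text{for all real }\nu\in[A,V].
$$
By (L2), $D_j(W_x)\gtrsim e^{-(\kappa_h+3\eta)V}$. Let $N\to\infty$, then $h\to0$, and then $\eta\to0$. Propositions 3.2 and 3.3 give the claim. ∎

*Proof of Statement 2.* Fix $\eta$ and $x<x'<x''<\xi$. Take $h$ small enough for Lemma B.6, and such that $x''<\xi_h$. Let $\boldsymbol\gamma$ be invisible on $W_x$ at level $1$, and take $B$ from (L1).

Since $\theta<1$, the gaps $\nu_{n+1}-\nu_n$ tend to zero. Lemma B.6 therefore applies with $Z=W_{x'}$ for large $N$. Put $V'=h\lfloor V/h\rfloor$. By (L2), $\boldsymbol\gamma$ is invisible on $h\mathbb N\cap[x''V',V']$ at a level $\lesssim e^{3\eta V}+e^{-V}\|\boldsymbol\gamma\|$. Lemma B.4 gives
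$$
\|\boldsymbol\gamma\|\lesssim e^{-\kappa_hV}\big(e^{3\eta V}+e^{-V}\|\boldsymbol\gamma\|\big).
$$
Absorbing the last term yields $D_j(W_x)\lesssim e^{-(\kappa_h-3\eta)V}$. Taking limits as before gives the upper bound that matches Statement 1. ∎

### B.5. Proof of Theorem 3.6

We treat two cases together, using Statement 3 of Proposition 3.3.

- **(i)** For $x>\xi$, choose a boundary point $P=1+iy$, $y>0$, on the first sheet of $X_0$ with $|\lambda'(P)|<x$. Put $\ell(t):=\operatorname{Re}t-1$.
- **(ii)** For $x=1/8$, let $P=-1$ on the second sheet, so that again $|\lambda'(P)|<x$. Put $\ell(t):=\log|t|$.

We will allow a function to grow near $P$ in exchange for a larger value at $o$.

*Construction.* Choose a symmetric set $J$ of short closed boundary arcs around $P$ and $\bar P$, avoiding $t=1$. Both $\operatorname{Re}\lambda$ and $\ell$ vanish on $J$, and $|\nabla\ell|=1$ there. Hence, for some $x'<x$, we have $-\operatorname{Re}\lambda\le x'\ell$ just outside $J$.

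Write $\lambda(P)=i\tau$, and set
$$
H(\lambda):=\frac1{\lambda+\delta-i\tau}+\frac1{\lambda+\delta+i\tau}-\frac\kappa{\kappa^2+\tau^2}.
$$
Fix $\delta>0$ so small that $H(\kappa)>0$, while $\operatorname{Re}H$ is bounded above by a negative constant on the boundary outside the interior of $J$.

Enlarge $X_0$ by replacing $J$ with symmetric smooth arcs $J'$ that have the same endpoints and otherwise lie outside. Keep them so close to $J$ that no pole of $H$ and no zero of $\lambda+1$ is reached. Let $\Omega$ be the resulting second sheet without its cut. In case (i), $\Omega=\mathbb D$.

For small fixed $\epsilon>0$, the function $\Psi:=\operatorname{Re}(\epsilon H(\lambda)-\lambda)$ has three properties:

- $\Psi\le0$ on the unchanged boundary.
- $\Psi\le x\ell$ on $J'$. Indeed, $\operatorname{Re}H<0$ near the endpoints, and elsewhere $\ell$ is bounded below by a positive constant.
- $\Psi\le0$ on the first sheet over $\overline\Omega$. Indeed, $\operatorname{Re}H<0$ near $t=1$, and elsewhere $\operatorname{Re}\lambda$ is bounded below by a positive constant.

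Put
$$
G:=\frac{\exp\big(V(\epsilon H(\lambda)-\lambda)\big)}{(\lambda-\kappa)(\lambda+1)},\qquad\kappa':=\kappa-\epsilon H(\kappa)<\kappa,
$$
and define $B$ by (B.2). The only singularity of $G$ is a simple pole at $o$. Thus $B$ is bounded and holomorphic in $\Omega$, has real coefficients, and satisfies
$$
|B(0)|=C_0e^{-\kappa'V},\qquad |B(t)|\le C|t|^{xV}\quad\text{on }\partial\Omega, \tag{B.4}
$$
with positive constants independent of $V$.

Let $xV\le\nu\le V$. For fixed $V$, we have $Ge^{-\nu t}=O(e^{(V-\nu)\operatorname{Re}t}|t|^{-2})$ on the first sheet in $\operatorname{Re}t\le-1$. Its integral along $\operatorname{Re}t=-1$ is therefore zero.

Move this line to the boundary of the first sheet, enlarged in case (i). Since $G=O(|t|^{-1/2})$ near $o$, a small circle around $o$ contributes nothing in the limit. The two banks of $I$ contribute $\pm2\pi i\nu^{-1/2}\mathcal LB(\nu)$. On the rest of the contour, the bounds on $\Psi$ and the inequality $\nu\ge xV$ give
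$$
|Ge^{-\nu t}|\le Ce^{-\nu}/(1+|t|^2).
$$
Hence $\mathcal LB(\nu)\lesssim e^{-\nu}$. By (B.4) and Lemma B.1,
$$
\sum_{0\le l\le\nu}B_l\,\Gamma(l+\tfrac12)\,\nu^{-l}\lesssim e^{-\nu}\qquad(xV\le\nu\le V). \tag{B.5}
$$

*Proof of Statement 1.* In case (i), (B.4) gives $|B_l|\le C$ for all $l$. By (B.5), the vector $(\sqrt\pi B(0),0,\dots,0)$ is invisible on $W_x$ at a level $\lesssim1$. Proposition 3.2 completes the proof.

*Proof of Statement 2.* Suppose first that $p\ge V/8$. Use case (ii), and put
$$
Q(\nu):=\sum_{0\le l<V/8}B_l\,\Gamma(l+\tfrac12)\,\nu^{-l}.
$$
Cauchy's formula on $\partial\Omega$ gives $|B_l|\le C$ for $l\ge V/8$. By (B.5) and Statement 1 of Proposition 3.2, $Q$ agrees on $W_{1/8}$ with $\log f$ for a sequence that has $\gamma_1=0$ and $M\lesssim1$. The fit reproduces $Q$ exactly and returns $\sqrt\pi B(0)$. After scaling to $M=1$, the error is $\gtrsim e^{-\kappa'V}$.

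Now suppose that $p<V/8$. On $W_{1/8}$, the function $p!\,\nu^{-p}$ equals $S_{\mathbf b}$, where $\mathbf b$ is the $p$-th unit vector. It is therefore admissible data with $\gamma_1=0$ and $M=V+1$.

The residual of the fit is $p!\,\pi_p(1/\nu)$, where $\pi_p$ is the monic orthogonal polynomial of degree $p$ for the chosen weights. If there are exactly $p$ nodes, it is their nodal polynomial. In both cases its zeros lie in the convex hull of the points $1/\nu$, so they are at least $1/V$. The returned constant therefore has modulus at least
$$
p!\,V^{-p}\ge\Big(\frac p{eV}\Big)^p\ge(8e)^{-V/8}\ge e^{-0.39V}.
$$
The statement follows with $\kappa^*:=\max(\kappa',0.39)$, where $\kappa'$ is taken from case (ii). ∎
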